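# Improved approximation of soft-capacitated facility location under random demand and facility failures

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the two metric soft-capacitated facility location models of Cai, Yang and Tang, in which the copies of a facility are counted after the uncertainty is resolved. For the 2-stage problem with an explicit list of scenarios, we give a deterministic combinatorial 2.135-approximation algorithm, improving their ratio of 3.72. The bound holds against a linear program whose integrality gap is at least 2. We then consider an adversary who closes up to $\alpha$ facilities. For every fixed $\alpha$ and $\varepsilon>0$, we obtain ratio $4+\varepsilon$ for the robust fault-tolerant problem and $6+\varepsilon$ for its soft-capacitated version, in place of $\alpha+4$ and $2(\alpha+4)$. The exponent in the running time of these two algorithms depends on $\alpha$ and $\varepsilon$.

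**Keywords** Facility location · Approximation algorithm · Soft capacities · 2-Stage · Robust · Primal-dual

## 1 Introduction

The metric *Uncapacitated Facility Location Problem* (UFL) asks for a set of sites minimizing the opening cost plus the distances from clients to open sites. Its approximability is now settled: Hajiaghayi et al. (2026) attain the hardness threshold $1.463\ldots$ of Guha and Khuller (1999). Less is known when the demand is random or when sites can fail.

In *The 2-Stage Stochastic Facility Location Problem*, some sites are opened before the clients are known and others afterwards (Ravi and Sinha 2006). LP rounding gives ratios 2.369 (Srinivasan 2007) and 2.2975 (Byrka et al. 2010). The primal-dual algorithm of Ye and Zhang (2006) gives 1.86.

In *The Soft-Capacitated Facility Location Problem*, a site can be opened in several copies, each of limited capacity. Jain and Vazirani (2001) obtained ratio 4. Mahdian et al. (2003) obtained ratio 2, matching the integrality gap of the natural relaxation.

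Cai et al. (2012) combined these models into *The 2-Stage Soft-Capacitated Facility Location Problem* (TSSCFL). They reduce it to a problem with linear opening costs at the loss of a factor 2, and obtain 3.72. The linear-cost problem contains UFL, so doubling its ratio cannot give less than 2.92. We obtain **2.135** for explicitly listed scenarios, in two steps:

- A primal-dual algorithm loses nothing on the setup and marginal costs, and a factor 3 on distances alone.
- A greedy step buys whole copies of facilities. It lowers the marginal costs and the distances together.

The first step builds on Jain and Vazirani (2001), Mettu and Plaxton (2003), and the multiplier-preserving variant of Archer et al. (2003). The second adapts cost scaling and greedy augmentation (Guha and Khuller 1999; Charikar and Guha 2005; Mahdian et al. 2006).

In *The Robust Fault-Tolerant Facility Location Problem* (RFTFL), an adversary closes up to $\alpha$ open sites. For fixed $\alpha$, Chechik and Peleg (2010) gave ratio $1.5+7.5\alpha$, Byrka et al. (2010) gave $\alpha+5+4/\alpha$, and Cai et al. (2012) gave $\alpha+4$. The last paper also gives $\alpha+4$ for the linear-cost version (RLCFL) and $2(\alpha+4)$ for the soft-capacitated version (RSCFL). These are the best published bounds we know of.

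For fixed $\alpha$ and $\varepsilon>0$, we obtain **$4+\varepsilon$** for RFTFL and RLCFL, and **$6+\varepsilon$** for RSCFL. The natural relaxation has gap at least $\alpha+1$ (Byrka et al. 2010). We therefore use local distributions in the style of Sherali and Adams (1990), and let the adversary react to a sample from them. The rounding draws on the filtering of Shmoys et al. (1997), the adaptive partitioning of Yan and Chrobak (2015), and the shifting technique of Hochbaum and Maass (1985).

Section 2 defines the problems and Sect. 3 relates soft capacities to linear costs. Sections 4 and 5 treat the 2-stage and robust problems, and Sect. 6 lists open questions. Throughout, demands are unit, costs are nonnegative rationals, and sites and clients lie in a common metric space with distance $c$.

## 2 Definitions

Let $\mathcal F$ be the set of sites and $\mathcal D\neq\emptyset$ the set of clients. Site $i$ has a positive integer capacity $u_i$. If it is open and serves $k$ clients, it needs
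$$n_i(k)=\max\{1,\lceil k/u_i\rceil\}$$
copies. The function $n_i$ is nondecreasing and subadditive, and
$$\max\{1,k/u_i\}\le n_i(k)\le 1+k/u_i. \tag{1}$$

In TSSCFL we are given a list of scenarios $A\subseteq\mathcal D$, with probabilities $p_A>0$ summing to one. We first open some sites. Once $A$ is revealed, we open further sites and assign the clients of $A$. A site serving $k$ clients costs $n_i(k)f_i^I$ if it was opened in the first stage, and $n_i(k)f_i^A$ if it was opened in the second. We minimize the expected opening and connection cost.

Thus the first copy of a first-stage site is always paid for, and further copies are paid for in the scenarios that use them. This is how the reduction of Cai et al. (2012) charges them. We do not treat the variant in which the number of copies is frozen in advance.

The following notation covers both stages.

- A *request* $j$ is a client together with a scenario $A$ containing it. Its weight is $w_j=p_A$. We identify a scenario with its set of requests.
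- A *facility* $i$ is a site together with either the first stage or one scenario. Its cost per copy is $f_i$.
- The set $\mathcal A_i$ consists of all scenarios for a first-stage facility, and of its own scenario otherwise. The set $R_i$ consists of the requests in these scenarios.
- The *setup cost* is $g_i=f_i\sum_{A\in\mathcal A_i}p_A$, and the *marginal cost* is $a_i=f_i/u_i$.

In the robust problems we open a set $S\subseteq\mathcal F$ with $|S|\ge\alpha+1$. Site $i$ has setup cost $f_i$ and marginal cost $a_i\ge0$. For $\mu\ge1$ put
$$V_\mu(S)=\max_{|A|\le\alpha}\ \sum_{j\in\mathcal D}\ \min_{i\in S\setminus A}(a_i+\mu c_{ij}).$$
RLCFL minimizes $f(S)+V_1(S)$, and RFTFL is the case $a=0$.

In RSCFL, the clients are assigned to $S\setminus A$ after the set $A$ has failed. If site $i$ receives $k_i$ clients, we pay $\sum_{i\in S}n_i(k_i)f_i$ plus the connection cost. We minimize the worst case over $|A|\le\alpha$. For this problem we set $a_i=f_i/u_i$.

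## 3 Reductions

We begin with TSSCFL. A *batch* $P=(i,Q)$ consists of a facility $i$ and a set $Q\subseteq R_i$. Its opening and connection costs are
$$\varphi(P)=\sum_{A\in\mathcal A_i}p_Af_i\,n_i(|Q\cap A|),\qquad d(P)=\sum_{j\in Q}w_jc_{ij}.$$
By (1),
$$\max\{g_i,\ a_iw(Q)\}\le\varphi(P)\le g_i+a_iw(Q). \tag{2}$$

Every solution is a family of batches partitioning the requests. Conversely, such a family gives a solution of no greater cost, because batches at the same facility can be merged by subadditivity. Hence the following program is a relaxation.
$$\begin{aligned}\text{Minimize }&\sum_Px_P\big(\varphi(P)+d(P)\big)\\ \text{s.t. }&\sum_{P=(i,Q):\,j\in Q}x_P=1&&\forall j;\\ &x_P\ge0&&\forall P.\end{aligned} \tag{3}$$
We use it only in the analysis. Fix an optimal $x$, and let $F=\sum_Px_P\varphi(P)$ and $C=\sum_Px_Pd(P)$.

For a set $S$ of facilities that can serve all requests, let
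$$\Pi(S)=\sum_jw_j\min_{i\in S:\,j\in R_i}(a_i+c_{ij}).$$

**Lemma 1** *Given $S$, one can compute in polynomial time a solution of TSSCFL whose cost, for every $\delta\ge1$, is at most*
$$g(S)+\Pi(S)/\delta+F\ln\delta+(1-1/\delta)C.$$

*Proof* Give request $j$ the price $\pi_j=\min_{i\in S:\,j\in R_i}(a_i+c_{ij})$. The *gain* of $P=(i,Q)$ is $G(P)=\sum_{j\in Q}w_j(\pi_j-c_{ij})$. While some batch has $G(P)>\varphi(P)$, buy one of maximum ratio $G/\varphi$ and set $\pi_j=c_{ij}$ for its requests. A positive gain at zero cost counts as an infinite ratio.

*Running time.* Fix $i$. Only requests with $\pi_j>c_{ij}$ need be considered, and if $f_i=0$ we take them all. Otherwise, in each scenario, sort them by decreasing $\pi_j-c_{ij}$ and cut the list into blocks of size $u_i$.

For $\theta\ge0$, we maximize $G-\theta\varphi$ by taking the first block of every scenario $A\in\mathcal A_i$, together with each further block whose gain exceeds $\theta p_Af_i$. At most $|R_i|+1$ batches arise as $\theta$ varies. Taking $\theta$ equal to the maximum ratio shows that one of them attains it. Each purchase strictly lowers some $\pi_j$ to a value $c_{ij}$, so there are polynomially many purchases.

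*Cost.* Assume $F>0$. If $F=0$, run the argument with a positive number in place of $F$ and let it tend to zero. Put $X=\sum_jw_j\pi_j-C$. The constraints of (3) give $\sum_Px_PG(P)=X$. Define the concave differentiable function
$$\eta(X)=\begin{cases}X,&X\le F,\\ F+F\ln(X/F),&X>F.\end{cases}$$

The ratio of a purchased batch is at least $\max\{1,X/F\}=1/\eta'(X)$. Therefore
$$\varphi(P)\le G(P)\,\eta'(X)\le\eta(X)-\eta(X-G(P)),$$
and the purchase lowers $X$ by exactly $G(P)$. At termination $X\le F$, so $\eta(X)=X$. The cost of all purchases plus the final value of $X$ is thus at most
$$\eta(\Pi(S)-C)\le F\ln\delta+(\Pi(S)-C)/\delta,$$
where we used the tangent to $\eta$ at $\delta F$.

Assign each request to the last purchased batch containing it. If there is none, assign it to its facility in $S$. By (2), the total cost is at most $g(S)$, plus the purchases, plus the final value of $\sum_jw_j\pi_j=X+C$. ∎

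The robust reduction is simpler.

**Lemma 2** *Suppose $f(S)+V_1(S)\le\rho\,(f(O)+V_2(O))$ for every feasible $O$. Then $S$ is a $2\rho$-approximate solution of RSCFL.*

*Proof* By (1), $S$ costs at most $f(S)+V_1(S)$. Let $O$ be optimal and let $A$ attain $V_2(O)$. Let $E_A$ and $D_A$ be the opening and connection costs of $O$ after $A$ fails. By (1), $f(O)\le E_A$ and $V_2(O)\le E_A+2D_A$. So $f(O)+V_2(O)\le2(E_A+D_A)\le2\,\mathrm{OPT}$. ∎

## 4 The 2-stage soft-capacitated facility location problem

We now construct the set $S$ for Lemma 1. It is essential that $a_i$ has coefficient 1 in (5) below. The algorithm of Jain and Vazirani, run on the costs $a_i+c_{ij}$, would triple it.

**Lemma 3** *For rational $\delta>0$, one can compute in polynomial time a set $S$ that can serve all requests, and numbers $v_j$, such that*
$$\delta g(S)+\Pi(S)\le\sum_jw_jv_j, \tag{4}$$
$$\sum_{j\in R_i}w_j(v_j-a_i-3c_{ij})^+\le\delta g_i\qquad\forall i. \tag{5}$$

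*Proof* Raise a clock $t$ from zero, together with the values of all unfrozen requests. Facility $i$ becomes *tight* at the first time $t_i\ge a_i$ at which the current values satisfy
$$\sum_{j\in R_i}w_j(v_j-a_i-2c_{ij})^+=\delta g_i.$$
Request $j$ freezes when the clock reaches $t_i+c_{ij}$ for some tight $i$ with $j\in R_i$. We call this $i$ its *witness*.

Every request eventually freezes, since otherwise the sums containing it would grow without bound. We stop when all are frozen. The sums are piecewise linear in $t$ with polynomially many breakpoints, so the process takes polynomial time.

From now on $v_j$ denotes the final value. For tight $i$ and $j\in R_i$, put
$$\beta_{ij}=(\min\{t_i,v_j\}-a_i-2c_{ij})^+,$$
so that $\sum_jw_j\beta_{ij}=\delta g_i$. Since $v_j\le t_i+c_{ij}$, we have $(v_j-a_i-3c_{ij})^+\le\beta_{ij}$. This proves (5) for tight facilities. For the others, (5) holds even with 2 in place of 3.

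Scan the tight facilities, with all first-stage ones coming first. Put $i$ into $S$ unless $S$ already contains a facility $h$ with
$$R_h\supseteq R_i\quad\text{and}\quad a_h+c_{hi}\le t_i. \tag{6}$$
If two facilities share a request, the one scanned first is available to every request of the other.

Fix $j$, and write $s_i=a_i+c_{ij}$. Let $i_1,\dots,i_k$ be the facilities of $S$ with $\beta_{ij}>0$, in scanning order. We claim that
$$\sum_{l=1}^k\beta_{i_lj}+\min_{i\in S:\,j\in R_i}s_i\le v_j. \tag{7}$$

Suppose $k=0$, and let $i$ be the witness of $j$. If $i\in S$, then $s_i\le t_i+c_{ij}=v_j$. Otherwise the facility $h$ in (6) satisfies $s_h\le a_h+c_{hi}+c_{ij}\le v_j$.

Suppose $k\ge1$. The definition of $\beta$ gives $\beta_{i_1j}+s_{i_1}\le v_j$. For $l\ge2$, the facility $i_{l-1}$ did not block $i_l$, so
$$t_{i_l}<a_{i_{l-1}}+c_{i_{l-1}i_l}\le s_{i_{l-1}}+c_{i_lj}.$$
Hence $\beta_{i_lj}\le t_{i_l}-a_{i_l}-2c_{i_lj}<s_{i_{l-1}}-s_{i_l}$. These inequalities telescope to $\sum_l\beta_{i_lj}+s_{i_k}\le v_j$.

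This proves (7). Summing it with weights $w_j$ gives (4). ∎

By (5) and (2), every batch $P=(i,Q)$ satisfies
$$\sum_{j\in Q}w_jv_j\le\delta g_i+a_iw(Q)+3d(P)\le(\delta+1)\varphi(P)+3d(P).$$
Summing with weights $x_P$ and using (4), we get
$$\delta g(S)+\Pi(S)\le(\delta+1)F+3C.$$
For $\delta\ge1$, Lemma 1 now yields a solution of cost at most
$$\Big(1+\ln\delta+\frac1\delta\Big)F+\Big(1+\frac2\delta\Big)C.$$
For $\delta=1.763$ we have $\ln\delta<0.5671$ and $1/\delta<0.5673$, so both coefficients are below 2.135.

**Theorem 1** *There is a deterministic polynomial-time 2.135-approximation algorithm for TSSCFL with explicitly listed scenarios. The guarantee holds against the optimum of (3).*

No ratio below 2 holds against (3), as the standard example for soft capacities shows. Take one scenario, one site of capacity $u$ and cost 1 in both stages, and $u+1$ clients at that site. The optimum is 2, while batches of $u$ clients give a fractional solution of cost $1+1/u$.

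## 5 The robust soft-capacitated facility location problem

Fix $\alpha\ge1$ and rationals $\mu\ge1$, $q\in(0,1)$ and $\varepsilon\in(0,1]$. Write $\ell_{ij}=a_i+\mu c_{ij}$ and $\kappa=1+2/\mu$. We use the constants
$$W=\alpha+\frac{\alpha+1}{\varepsilon},\quad \Gamma=1+2(\alpha+2)\Big(1+\frac1\varepsilon\Big),\quad M=\frac{3\Gamma}{\varepsilon},\quad m=\Big\lceil\frac{\alpha+1}{\varepsilon}\Big\rceil,$$
$$D=\lceil(\alpha+2)(1+m\log_{1+\varepsilon}M)\rceil,\quad K_0=\Big\lceil(\alpha+1)^D\Big(1+\frac{(\alpha+1)W}{q}\Big)\Big\rceil,\quad K=(\alpha+1)K_0.$$

A *list* $N_j$ for client $j$ is a set of $\alpha+1$ sites. For every set $J$ of at most $K$ clients, our relaxation has variables forming a probability distribution on the tuples $N_J=(N_j)_{j\in J}$. These distributions must agree on common clients. Hence probabilities and expectations involving at most $K$ lists are well defined, and they are linear in the variables. The program is
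$$\text{Minimize }\ \frac1q\sum_if_iy_i+\frac{\kappa}{1-q}\Lambda$$
subject to
$$\Pr\Big[i\in\bigcup_{j\in J}N_j\Big]\le y_i\le1\qquad\forall i,\ \forall|J|\le K; \tag{8}$$
$$\sum_{j\in\mathcal D}\mathbb E\Big[\mathbf 1\{N_J=\nu\}\min_{i\in N_j\setminus A}\ell_{ij}\Big]\le\Lambda_{J,\nu}\qquad\forall|J|<K,\ \forall\nu,\ \forall|A|\le\alpha; \tag{9}$$
$$\sum_\nu\Lambda_{J,\nu}\le\Lambda\qquad\forall|J|<K. \tag{10}$$

It has polynomial size. A feasible set $O$ gives a solution with $\sum_if_iy_i=f(O)$ and $\Lambda=V_\mu(O)$: let $N_j$ be, with probability one, the $\alpha+1$ sites of $O$ with smallest $\ell_{ij}$.

Constraints (9) and (10) allow the adversary to adapt. Let $A^*$ be a set of at most $\alpha$ sites determined by $N_J$, where $|J|<K$. Applying (9) to each outcome $\nu$ and summing gives
$$\sum_j\mathbb E\min_{i\in N_j\setminus A^*}\ell_{ij}\le\Lambda. \tag{11}$$

We round an optimal solution in four steps, writing $Y=\sum_if_iy_i$. The main step pairs each site it opens with a random site from the lists. An attack on our solution can then be turned into an attack $A^*$ of no greater size. The first two steps ensure that $A^*$ depends on few lists.

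**Step 1: reserve sites.** Let $G_i(r)=\{h:a_h+c_{ih}\le r\}$. Let $\sigma_i$ be the least $r$ with $y(G_i(r))\ge W$, or $\infty$ if there is none. Scan the sites with finite $\sigma_i$ in nondecreasing order of $\sigma_i$. Whenever $G_i(\sigma_i)$ is disjoint from the sets selected so far, select it and open its $\alpha+1$ cheapest sites.

The $\alpha$ cheapest sites of a selected set carry $y$-mass at most $\alpha$, so the others carry at least $(\alpha+1)/\varepsilon$. Hence this step costs at most $\varepsilon Y$. By the triangle inequality, $G_i(3\sigma_i)$ contains $\alpha+1$ open sites whenever $\sigma_i<\infty$.

**Step 2: cut sites and heavy sites.** If $0<\sigma_i<\infty$, call $\lfloor\log_M\sigma_i\rfloor$ the *band* of $i$. Group these sites by band modulo $m$. Let $U$ be the group of least $\sum f_iy_i$ among the $m$ groups, so that $\sum_{i\in U}f_iy_i\le\varepsilon Y/(\alpha+1)$. Open
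$$H=\{i\notin U:y_i\ge q\}\cup\{i\in U:y_i\ge q/(\alpha+1)\}.$$

**Step 3: slots.** Let $\ell_0$ be the least positive $\ell_{ij}$. The *radii* are $0,\ell_0,(1+\varepsilon)\ell_0,(1+\varepsilon)^2\ell_0,\dots$, ending with the first one that is at least $\max\ell_{ij}$. The *ball* of a pair $(j,r)$ is
$$B(j,r)=\{i\notin H:\ell_{ij}\le r\}.$$
Some pairs will be turned into *slots*. A slot $b$ has a client $j_b$, a radius $r_b$, a ball $B_b$, and a value $Z_b$ that is a function of the lists. Relative to the slots created so far, we make the following definitions.

- The pair $(j,r)$ is *safe* if its ball contains a site $i$ with $3\sigma_i\le\varepsilon r$, or meets the balls of at least $\alpha+1$ slots.
- Its *parents* are the slots whose balls share with $B(j,r)$ a site outside $U$.
- $Z(j,r)$ is the first site of $N_j\cap B(j,r)$, in a fixed order, that differs from $Z_b$ for every parent $b$. If there is none, $Z(j,r)=\bot$.
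- The pair is *needy* if it is not safe and $\Pr[Z(j,r)\ne\bot]\ge q$.

Process the radii in increasing order, with $\alpha+1$ rounds for each. In a round for $r$, choose a maximal family of needy pairs $(j,r)$ with pairwise disjoint balls, and create a slot for each. The slot permanently keeps the parents and the function $Z(j,r)$ that its pair had at the start of the round. A pair may produce slots in several rounds.

**Step 4: matching.** Find a minimum-cost injection $\psi$ from slots to sites with $\psi(b)\in B_b$, and open its image. Let $S$ be the set of all opened sites.

A pair that is not safe has at most $\alpha$ parents. Also, every site lies in at most $\alpha+1$ slot balls, since any further pair whose ball contains it is safe. We first show that the probabilities in Step 3 are defined.

**Lemma 4** *At the start of any round for $r$, and after the last one, the following holds. If $(j,r)$ is not safe, then $Z(j,r)$ is determined by the lists of at most $K_0$ clients, including $j$.*

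*Proof* We use induction on the rounds. If the ball is empty there is nothing to prove. Otherwise, call the pair and its ancestors *nodes*. It suffices to show that there are at most $K_0$ nodes.

Along a path of parent links the radii do not increase, and at most $\alpha+2$ nodes share a radius. The radii on a path starting at $b$ therefore sum to at most $(\alpha+2)(1+1/\varepsilon)r_b$. A ball of radius $r'$ has diameter at most $2r'$, and its sites have marginal cost at most $r'$. So for each $i\in B_b$, the balls of all ancestors of $b$ lie in $G_i(\Gamma r_b)$.

Call $b$ *small* if some $i\in B_b$ has $\sigma_i>\Gamma r_b$. In that case $y(G_i(\Gamma r_b))<W$. Every ancestor $b'$ satisfies $\sum_h\Pr[Z_{b'}=h]\ge q$. By (8), $\Pr[Z_{b'}=h]\le y_h$, and each $h$ lies in at most $\alpha+1$ slot balls. Hence a small node has at most $(\alpha+1)W/q$ ancestors.

If $b$ is not small, then, since its pair was not safe,
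$$\varepsilon r_b/3<\sigma_i\le\Gamma r_b\qquad\forall i\in B_b. \tag{12}$$
Consider a path of such nodes. For each link choose a site outside $U$ common to its two balls. By (12), consecutive chosen sites have $\sigma$-values within a factor less than $M$, so their bands differ by at most one. They avoid one residue modulo $m$, and therefore lie in $m-1$ consecutive bands. Using (12) at both ends, the first and last radii of the path are within a factor $M^m$. So the path has at most $D$ nodes.

Now explore the parent links from $(j,r)$, stopping at small nodes. At most $\sum_{k=0}^D\alpha^k\le(\alpha+1)^D$ nodes are reached. Adding the ancestors of the small ones gives at most $K_0$ nodes. ∎

**Lemma 5** *After the last round for $r$, no pair $(j,r)$ is needy.*

*Proof* As slots are added, a safe pair stays safe and the event $Z(j,r)\ne\bot$ can only shrink. A pair that is needy at the end was thus needy in all $\alpha+1$ rounds. Its ball is nonempty, so by maximality it meets the ball of a new slot in each round. Then it is safe, a contradiction. ∎

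**Lemma 6** *The injection $\psi$ exists, and $f(S)\le(1+2\varepsilon)Y/q$.*

*Proof* Put $x_{bi}=\Pr[Z_b=i]/\Pr[Z_b\ne\bot]$. Then $\sum_{i\in B_b}x_{bi}=1$, and the denominators are at least $q$.

Let $i\notin H\cup U$. Of any two slots whose balls contain $i$, the earlier is a parent of the later. So the events $Z_b=i$ are disjoint. Together they involve at most $(\alpha+1)K_0=K$ lists, and each implies that $i$ belongs to one of these lists. By (8), $\sum_bx_{bi}\le y_i/q<1$.

For $i\in U\setminus H$, bounding each event separately gives $\sum_bx_{bi}\le(\alpha+1)y_i/q<1$.

Thus $x$ is a fractional matching covering all slots. By integrality of the bipartite matching polytope, an integral one of no greater cost exists. Together with $H$ it costs at most
$$\frac1q\sum_{i\notin U}f_iy_i+\frac{\alpha+1}{q}\sum_{i\in U}f_iy_i\le(1+\varepsilon)\frac Yq.$$
Step 1 adds at most $\varepsilon Y$. ∎

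**Lemma 7** *We have $|S|\ge\alpha+1$ and $V_1(S)\le(1+\varepsilon)(\kappa+\varepsilon)\Lambda/(1-q)$.*

*Proof* Fix $A$ with $|A|\le\alpha$, and define
$$A^*=(A\cap H)\cup\{Z_b:\psi(b)\in A,\ Z_b\ne\bot\}.$$
Since $\psi$ is injective and avoids $H$, we have $|A^*|\le\alpha$. By Lemma 4, $A^*$ depends on at most $\alpha K_0<K$ lists, so (11) applies. For a client $j$ put
$$\rho_j=\min_{i\in S\setminus A}(a_i+c_{ij}),\qquad L_j=\min_{i\in N_j\setminus A^*}\ell_{ij},$$
with $\rho_j=\infty$ if $S\subseteq A$.

Let $r$ be a radius with $(\kappa+\varepsilon)r<\rho_j$, and consider the state after the last round for $r$. If a slot $b$ existing at that time has a site $i\in B_b\cap B(j,r)$, then $h=\psi(b)$ satisfies
$$a_h+c_{hj}\le(a_h+c_{hj_b})+c_{j_bi}+c_{ij}\le r+2r/\mu=\kappa r. \tag{13}$$

The pair $(j,r)$ is not safe. Otherwise Step 1 or (13) would give $\alpha+1$ distinct open sites $h$ with $a_h+c_{hj}\le(\kappa+\varepsilon)r$, and one of them would survive $A$. By Lemma 5, $\Pr[Z(j,r)=\bot]>1-q$.

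Suppose $Z(j,r)=\bot$, and take $i\in N_j$ with $\ell_{ij}\le r$. There are two cases.

- If $i\in H$, then $i$ is open and $a_i+c_{ij}\le r<\rho_j$. So $i\in A\cap H$.
- Otherwise $i=Z_b$ for a parent $b$, and (13) forces $\psi(b)\in A$.

In both cases $i\in A^*$. This argument involves at most $\alpha K_0+K_0=K$ lists, so
$$\Pr[L_j>r]>1-q. \tag{14}$$

The set $N_j\setminus A^*$ is never empty, so (14) fails for the largest radius. Hence $\rho_j$ is at most $\kappa+\varepsilon$ times that radius. As $A$ was arbitrary, $|S|\ge\alpha+1$.

If $\rho_j>0$, take the largest radius $r$ with $(\kappa+\varepsilon)r<\rho_j$, and let $r^+$ be the next one. Then $\rho_j\le(\kappa+\varepsilon)r^+$. Moreover $L_j>r$ implies $L_j\ge r^+/(1+\varepsilon)$; for $r=0$ this follows from the choice of $\ell_0$. By (14),
$$\mathbb E L_j\ge\frac{(1-q)\rho_j}{(1+\varepsilon)(\kappa+\varepsilon)}.$$
This is trivial if $\rho_j=0$. Summing over $j$ and applying (11) completes the proof. ∎

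The algorithm is deterministic and runs in polynomial time for fixed parameters. By Lemmas 6 and 7, every feasible $O$ satisfies
$$f(S)+V_1(S)\le(1+\varepsilon)^2\Big(\frac{f(O)}{q}+\frac{1+2/\mu}{1-q}\,V_\mu(O)\Big).$$
For $\mu=1$ and $q=1/4$, both coefficients in the parentheses equal 4. For $\mu=2$ and $q=1/3$, both equal 3, and Lemma 2 applies. Rescaling $\varepsilon$ gives the two theorems.

**Theorem 2** *For every fixed $\alpha\ge1$ and $\varepsilon>0$, there is a deterministic polynomial-time $(4+\varepsilon)$-approximation algorithm for RFTFL and for RLCFL with up to $\alpha$ failures.*

**Theorem 3** *For every fixed $\alpha\ge1$ and $\varepsilon>0$, there is a deterministic polynomial-time $(6+\varepsilon)$-approximation algorithm for RSCFL with up to $\alpha$ failures.*

## 6 Concluding remarks

The integrality gap of (3) lies between 2 and 2.135, and we have not determined it. Replacing the coefficient 3 in (5) by 2 would give ratio 2 directly, with no greedy step.

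In the robust problems, the ratio no longer depends on the number of failures. The running time does: its exponent grows very quickly with $\alpha$ and $1/\varepsilon$, and we make no claim when $\alpha$ is part of the input. It would be interesting to obtain the same ratios from a much smaller relaxation.
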